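# Near-Optimal Neighbor Gaps for KNN Interpolation and Delaunay Protection on Graded Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The local kernel ridge regression of Han, Ye and Phillips blends the $k\ge d+2$ local models nearest to a query in $\mathbb R^d$. Its continuity guarantee depends on how far their distances $r_1\le\dots\le r_k$ stay from a tie. We determine how far this can be, up to a factor $d^{o(1)}$, when $k=O(d)$ and the density of the model points is unrestricted. For all large $d$ we construct an infinite, locally finite set with $r_{d+2}-r_1\ge d^{-1-o(1)}r_{d+2}$ at every query. We also prove that no set has a relative gap larger than $O(\log d/d)$.

The Delaunay triangulation of our set fills $\mathbb R^d$, and every simplex has protection at least $d^{-1-o(1)}$ times its own circumradius. The best previous value, of order $d^{-2}$, was conjectured to be optimal. Our simplices have unbounded size, so we do not settle that conjecture for uniformly dense sets.

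## 1 Introduction

A regression function assembled from local models is only as stable as the weights that join them. Han et al. (2022) give the $j$th nearest model the weight $(r_k-r_j)/(r_k-r_1)$, where $r_j$ is its distance from the query. Any $d+1$ affinely independent points of $\mathbb R^d$ are equidistant from some query, so the rule needs $k\ge d+2$. Their default is $k=d+3$. Their Lipschitz bound is inversely proportional to a unitless parameter $\gamma$, which measures how far the $k$ distances stay from a tie. They do not determine how large $\gamma$ can be.

We study the limit that geometry places on this parameter. The method is meant for data of very uneven density, and accordingly $\gamma$ compares each gap with the local distance $r_k$. No global scale enters. The relevant point sets therefore include *graded* ones, whose spacing varies from place to place.

A second motivation comes from mesh generation. At the circumcenter of a Delaunay simplex, $r_{d+2}-r_1$ is called the *protection* of the simplex. The Coxeter triangulation $\tilde A_d$ has protection of order $d^{-2}$ times its circumradius. Choudhary et al. (2020) conjectured that this order is optimal for triangulations of Euclidean space.

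We show that a graded set $M_d$ does better by a factor $d^{1-o(1)}$, and that this is essentially the limit. The quantities in Table 1 are defined in Section 2. In particular, the protection conjecture fails when each simplex is measured against its own circumradius and simplices of unbounded size are allowed.

| | Coxeter $\tilde A_d$ | our set $M_d$ | every set |
|---|---|---|---|
| $\mathrm{gap}_{d+2}$ | $O(d^{-2})$ | $\ge d^{-1-o(1)}$ | $O(\log d/d)$ |
| $\gamma_{d+2}$ | $O(d^{-3})$ | $\ge d^{-2-o(1)}$ | $O(\log d/d^2)$ |
| relative protection | $\Theta(d^{-2})$ | $\ge d^{-1-o(1)}$ | $O(\log d/d)$ |

Table 1: Previous and new bounds as $d\to\infty$.

The set $M_d$ consists of clusters placed at geometrically increasing scales along a line. As a query moves outward, about $d$ neighbors in one cluster must be exchanged for neighbors in the next, and no two exchanges may coincide. Giving each exchange its own time slot costs a factor $d$. We instead let other coordinates of the query trigger the exchanges, through a hierarchy of depth $\Theta(\log\log d)$. This costs only $d^{o(1)}$.

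## 2 Background and Related Work

**KNN interpolation.** Let $M\subset\mathbb R^d$ be locally finite, with at least $k$ points. Let $r_j(q)$ be the distance from $q$ to its $j$th nearest point of $M$, and put $\bar R_k=\frac1k\sum_{i\le k}(r_i-r_1)$. Han et al. (2022, Section 4.1) call $M$ *$(\gamma,k)$-distributed* if $\bar R_k/r_k>\gamma$ at every $q\in\mathbb R^d$. We write
$$\mathrm{gap}_k(M)=\inf_q\frac{r_k(q)-r_1(q)}{r_k(q)},\qquad \gamma_k(M)=\inf_q\frac{\bar R_k(q)}{r_k(q)} .$$
Both vanish if some Voronoi cell is unbounded, because $r_k-r_1$ is bounded on each cell. So a positive $\gamma$ requires an infinite set.

The appendix of Han et al. proves their Lipschitz bound with a different average, $\bar R'_k=\frac1k\sum_{i\le k}(r_k-r_i)$. We write $\gamma'_k(M)$ for the corresponding infimum. Both averages lie between $(r_k-r_1)/k$ and $r_k-r_1$. We state the main theorems for the gap, which does not depend on this choice.

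**Delaunay protection.** Protection was introduced by Boissonnat et al. (2013). Suppose the Delaunay complex of $M$ triangulates $\mathbb R^d$. By its *relative protection* we mean the infimum of $(r_{d+2}(v)-r_1(v))/r_1(v)$ over the Voronoi vertices $v$, which are the circumcenters of the $d$-simplices.

Choudhary et al. (2020) show that this has order $d^{-2}$ for $\tilde A_d$. Evaluating at a circumcenter gives the rest of the first column of Table 1. Choudhary & Ghosh (2018) show that no other diagonal distortion of the integer grid does better. Williams & Wintraecken (2025), who use protection to bound interpolation errors, record $d^{-2}$ as the largest known value.

**Tools.** We use the standard linearization of squared distances (Edelsbrunner & Seidel, 1986) and the uncrossing argument for polymatroids (Edmonds, 1970). Our upper bound enlarges cells and compares volumes, in the spirit of lower bounds for sparse partitions (Filtser, 2020). Since our cells have no common scale, it needs a weighted volume and a variable enlargement.

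## 3 A Graded Set of Model Points

Assume that $d$ is sufficiently large, and put
$$D=d-1,\qquad L=\lfloor\tfrac12\ln\ln d\rfloor,\qquad n=\lceil D^{1/L}\rceil .$$
Let $\mu_0$ be the least power of two that is at least $8(1+\ln n)$, so $\mu_0\ge16$. Set
$$\mu_h=\mu_{h-1}^4\quad(1\le h\le L),\qquad K=n\mu_L^6,\qquad \eta_h=K^{-7}\mu_h^2\quad(0\le h\le L).$$
Since $4^L\le(\ln d)^{0.7}$ and $\ln\mu_0=O(\ln\ln d)$,
$$K=d^{O(1/\log\log d)}.\tag{1}$$

### 3.1 Constructing Two Clusters

**Types.** Take a complete binary tree with root at height $L$ and leaves at height $0$, and call its nodes *types*. The root has *scale* $\theta=1$. A type $I$ of height $h\ge1$ and scale $\theta$ has a child $I^+$ of scale $\theta/\mu_h$ and a child $I^-$ of scale $\theta\mu_h$. All scales are powers of two in $[\mu_L^{-2},\mu_L^2]$. The leaves have distinct scales, because $\mu_h>\mu_1\cdots\mu_{h-1}$.

Each type of height $h<L$ owns $n^h$ *indices*. The root owns $D-\sum_{h=1}^{L-1}2^{L-h}n^h$ indices. This number lies in $[1,n^L]$, since the sum is at most $4n^{L-1}\le4eD/n<D$. There are exactly $D$ indices of positive height, and they label the coordinates of $\mathbb R^D$.

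**Groups and supervisors.** Split the indices of each type $I$ of height $h\ge1$ into at most $n^{h-1}$ nonempty *groups* of size at most $n$. Give each group $G$ two *supervisors*: an index $G^+$ of type $I^+$ and an index $G^-$ of type $I^-$. Choose them so that no index supervises two groups.

We define linear functions of $\xi\in\mathbb R^D$. If $c$ has height $0$, put $y_c=0$. If $c$ lies in a group $G$ of height $h$, put
$$x_c=\eta_h\xi_c,\qquad y_c=x_c+\zeta_G,\qquad \zeta_G=\mu_h(y_{G^+}+y_{G^-}).$$
Let $\|y_c\|$ be the Euclidean norm of $y_c$ as a linear functional. Since $4\mu_h\eta_{h-1}\le\eta_h$, induction gives
$$\eta_h\le\|y_c\|\le2\eta_h\qquad(h\ge1).\tag{2}$$

**Constraints.** Let $a,b$ be real parameters. For a group $G$ of height $h$ and scale $\theta$, abbreviate
$$\mu=\mu_h,\qquad\varepsilon=8/\mu^2,\qquad\hat a=a/\theta,\qquad\hat b=\theta b,\qquad x(S)=\sum_{c\in S}x_c .$$
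The constraints of $G$, for $c\in G$ and $\emptyset\ne S\subseteq G$, are
$$\begin{aligned}
&\text{(A1)}\quad -y_c\le(1-\mu^{-4})\hat a, &\qquad&\text{(A2)}\quad x(S)\le\mu^2|S|^{1-\varepsilon}\hat a,\\
&\text{(B1)}\quad y_c\le(1-\mu^{-4})\hat b, &&\text{(B2)}\quad -x(S)\le\mu^2|S|^{1-\varepsilon}\hat b .
\end{aligned}$$
Each has the form $\langle\ell,\xi\rangle\le\kappa a$ or $\langle\ell,\xi\rangle\le\kappa b$, with $1/K\le\kappa\le K$.

Let $U_0\subset\mathbb R^D$ consist of the vectors $u=\ell/\kappa$ from (A1) and (A2), over all groups. Let $U_1$ consist of those from (B1) and (B2). By (2), all of them satisfy
$$\|u\|\le 2K\sqrt n\,\eta_L\le K^{-5}.\tag{3}$$

### 3.2 Placing the Clusters

Let $T$ be the least power of four that is at least $K^6$, and put $t_g=T^g$. In $\mathbb R^d=\mathbb R\times\mathbb R^D$, define
$$M_d=\big\{(t,0):t=0,\pm1,\pm2,\pm4,\pm8,\dots\big\}\ \cup\ \big\{t_g(1,u):g\ge0,\ u\in U_{g\bmod2}\big\}.$$
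The first set consists of the *axis points*. The points $t_g(1,u)$ with a given $g$ form *cluster $g$*. The set $M_d$ is locally finite.

## 4 Properties of the Model Points

We establish three facts:

1. One or two clusters produce few near-ties.
2. No query has $d+2$ nearly tied nearest neighbors in $M_d$.
3. No other set has a much larger gap.

The calculations for the first fact are in Appendix A.

### 4.1 Near-Ties Within Clusters

The *slack* of an inequality is its right side minus its left side.

**Lemma 4.1.** *Let $U$ be $U_0$ or $U_1$, and let $a,\tau\ge0$ with $a+\tau>0$. Suppose that $\langle u,\xi\rangle\le a+\tau\|u\|^2$ for all $u\in U$. Then:*

*(i) $|\langle u,\xi\rangle|\le K^3(a+\tau)$ for all $u\in U_0\cup U_1$, and $|\xi_c|\le K^8(a+\tau)$ for every coordinate $c$.*

*(ii) At most $D$ of the assumed inequalities have slack at most $K^{-18}(a+\tau)$.*

Let $\mathcal E=\bigcup_{i\in\mathbb Z}[\frac45\cdot4^i,\frac54\cdot4^i]$. This set is closed under taking reciprocals.

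**Lemma 4.2.** *Let $a,b>0$. Suppose that the numbers $a-\langle u,\xi\rangle$ for $u\in U_0$, and $b-\langle u,\xi\rangle$ for $u\in U_1$, are all at least $-K^{-4}\min(a,b)$. Then at most $D+1$ of them are at most $K^{-4}\min(a,b)$. If $a/b\notin\mathcal E$, at most $D$ of them are.*

### 4.2 The Gap of $M_d$

**Theorem 4.3.** *For all sufficiently large $d$,*
$$\mathrm{gap}_{d+2}(M_d)\ \ge\ K^{-50}/d\ =\ d^{-1-O(1/\log\log d)} .$$

*Proof.* Fix $q=(q_0,\xi)$. Put $z=(\|q\|^2-r_1(q)^2)/2$, which is nonnegative because $0\in M_d$. Put $\sigma=\max(1,\sqrt{2z})$ and $\delta=K^{-19}$. Every $m\in M_d$ satisfies
$$s(m):=\tfrac12\big(\|q-m\|^2-r_1(q)^2\big)=z-\langle q,m\rangle+\tfrac12\|m\|^2\ \ge\ 0 .$$
Call $m$ *near* if $s(m)\le\delta\sigma^2$. We show that at most $D+2=d+1$ points are near.

*Axis points.* Write $s(t)=z-tq_0+t^2/2$ for the value at $(t,0)$. Choose a power of two $t\in[\sigma,2\sigma)$. Then $s(\pm t)\ge0$ gives $|q_0|\le z/t+t/2\le2\sigma$.

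If $\sigma>1$, a near axis point satisfies $\sigma^2/2-2\sigma|t|\le\delta\sigma^2$, so $|t|\ge\sigma/5$. Hence, whether $\sigma>1$ or $\sigma=1$, a near axis point is at distance at least $\sigma/10$ from all other axis points. If $t<t''<t'$ were axis points with $t$ and $t'$ near, we would get
$$s(t'')\le\delta\sigma^2-\tfrac12(t''-t)(t'-t'')<0 .$$
So at most two axis points are near, and they are consecutive.

If two are near and $\sigma>1$, they have the form $t,2t$. Since $2s(t)-s(2t)=z-t^2$, we get $|z-t^2|\le4\delta z$. In that case
$$z/4^i\in[0.99,1.01]\quad\text{for some integer }i.\tag{4}$$

*Live clusters.* Put $\rho_g=z/t_g+t_g/2$, $\tau_g=t_g/2$ and $a_g=\rho_g-q_0$. Then $a_g=s(t_g)/t_g\ge0$, and
$$s(t_g(1,u))/t_g=a_g+\tau_g\|u\|^2-\langle u,\xi\rangle.\tag{5}$$
So Lemma 4.1 applies to every cluster, with parameters $a_g,\tau_g$. We have $\rho_g\ge\sigma/2$, and hence $a_g+\tau_g\le6\rho_g$. Also $t_g\rho_g\ge\sigma^2/2$, so (5) is at most $2\delta\rho_g$ at a near point.

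Let $\rho=\min_g\rho_g$. Taking $t_g\in[\sigma,T\sigma)$ shows that $\rho\le T\sigma\le4K^6\sigma$. Lemma 4.1(i), applied to a minimizing cluster, gives
$$|\langle u,\xi\rangle|\le6K^3\rho\quad(u\in U_0\cup U_1),\qquad|\xi_c|\le K^{15}\sigma.\tag{6}$$
If cluster $g$ contains a near point, then (5) and (6) give $(1-2\delta)\rho_g\le(4+6K^3)\rho$. Call cluster $g$ *live* if $\rho_g\le K^4\rho$. Only live clusters contain near points.

*Case 1: exactly one cluster $g$ is live.* If $\rho_g\ge4\sigma$, then $a_g\ge\rho_g/2$. Otherwise $\tau_g\ge\sigma^2/(4\rho_g)\ge\rho_g/64$. Either way, $2\delta\rho_g\le K^{-18}(a_g+\tau_g)$. By Lemma 4.1(ii), at most $D$ cluster points are near. With the axis points, the total is at most $D+2$.

*Case 2: at least two clusters are live.* If $t_g\ge\sqrt{2z}$, then $\rho\le t_g$, and every later cluster $g'$ has $\rho_{g'}\ge Tt_g/2>K^4\rho$. If $t_g\le\sqrt{2z}$, then $\rho\le2z/t_g$, and every earlier cluster has $\rho_{g'}\ge Tz/t_g>K^4\rho$. So exactly two clusters $g,g+1$ are live, and $t_g<\sqrt{2z}<t_{g+1}$. In particular, $\sigma=\sqrt{2z}>1$.

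From $K^4\rho^2\ge\rho_g\rho_{g+1}\ge T\sigma^2/4$ we get $\rho\ge1000\sigma$. Therefore $\min(a_g,a_{g+1})\ge\rho-2\sigma\ge\rho/2$. Also $|a_g-z/t_g|\le3\sigma$ and $|a_{g+1}-t_{g+1}/2|\le3\sigma$, so
$$\frac{a_g}{a_{g+1}}\in\frac{2z}{t_gt_{g+1}}\cdot[0.99,1.01].\tag{7}$$

In both live clusters, the middle term of (5) is at most $K^{-6}\rho$, by (3). At a near point, (5) itself is at most $2K^{-15}\rho$. Both numbers are less than $K^{-4}\min(a_g,a_{g+1})$. So Lemma 4.2 applies, with $\{a,b\}=\{a_g,a_{g+1}\}$ ordered by parity, and it counts all near cluster points.

If at most one axis point is near, the total is at most $(D+1)+1$. If two are near, recall that $t_gt_{g+1}$ is a power of four. By (4) and (7), $a_g/a_{g+1}\in4^i\cdot[1.9,2.1]$ for some integer $i$. This is outside $\mathcal E$, so the total is again at most $D+2$.

*Conclusion.* We have shown that $r_{d+2}^2-r_1^2>2\delta\sigma^2$. By (6), $r_1^2\le\|q\|^2\le dK^{30}\sigma^2$. Hence
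$$1-\frac{r_1}{r_{d+2}}\ \ge\ \frac12\Big(1-\frac{r_1^2}{r_{d+2}^2}\Big)\ \ge\ \frac{\delta}{dK^{30}+2\delta}\ \ge\ \frac{K^{-50}}d .$$
The asymptotic form follows from (1). □

### 4.3 No Set Has a Much Larger Gap

Here $C$ denotes an absolute constant that may change between statements.

**Theorem 4.4.** *Let $d\ge2$ and $k\ge d+2$. Every locally finite $M\subset\mathbb R^d$ with at least $k$ points has $\mathrm{gap}_k(M)\le C\ln k/d$.*

*Proof.* Let $\alpha=\mathrm{gap}_k(M)$. Then $\alpha<1$, and we may assume $\alpha>0$. Rescale so that the unit ball contains $k$ points of $M$. With $N(q)=1+\|q\|$ we have
$$r_1\le(1-\alpha)r_k\le(1-\alpha)N .$$
Put $W=N+r_1$, so that $N\le W\le2N$. The measure $\pi$ with density $W^{-d-1}$ is finite.

Fix $q\notin M$ with a unique nearest point $m$; almost every $q$ qualifies. Write $r=\|q-m\|$, and write $N,W$ for the values at $q$. For $\lambda\ge1$ put
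$$q_\lambda=m+\lambda(q-m),\qquad\varphi(\lambda)=\frac{r_1(q_\lambda)}{\lambda r}\le1 .$$
Then $\varphi(1)=1$. Since $N(q_\lambda)\le N+(\lambda-1)r$ and $r_1$ is 1-Lipschitz,
$$\varphi(\lambda)\le1-\alpha+\frac N{\lambda r},\qquad\varphi(\lambda)\ge\varphi(\lambda')-2\Big(1-\frac{\lambda'}\lambda\Big)\quad(1\le\lambda'\le\lambda).\tag{8}$$

Let $\lambda_i=(1+\alpha/8)^i$. Let $i=i(q)\ge1$ be the least index with $\varphi(\lambda_i)\le1-\alpha/2$, which exists by (8). Write $\lambda=\lambda_i$ and $q'=q_\lambda$. The inequalities (8) have three consequences.

- The first, applied at $\lambda_{i-1}$, gives $\lambda r\le3N/\alpha$.
- The second, with $\lambda'=1$, gives $\lambda-1\ge\alpha\lambda/4$.
- The second, with $\lambda'=\lambda_{i-1}$, gives $\varphi(\lambda)>1-\alpha$. Hence $\|q'-m\|<r_k(q')$.

By the first consequence, $W(q')\le N+2\lambda r\le7W/\alpha$. By the second,
$$\begin{aligned}W(q')&\le N+(\lambda-1)r+(1-\tfrac\alpha2)\lambda r\\&=\lambda W-(\lambda-1)(N-r)-\tfrac\alpha2\lambda r\ \le\ \lambda W-\tfrac\alpha4\lambda N\ \le\ (1-\tfrac\alpha8)\lambda W .\end{aligned}$$
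Use the first bound on two factors of $W(q')$ and the second on the other $d-1$. This gives
$$\lambda^dW(q')^{-d-1}\ \ge\ \lambda\,\frac{\alpha^2}{49}\,e^{\alpha(d-1)/8}\,W^{-d-1}.$$

Let $E_i=\{q:i(q)=i\}$. Within each Voronoi cell, the map $q\mapsto q'$ on $E_i$ is a dilation by $\lambda_i$. By the third consequence, each $q'$ has fewer than $k$ preimages in $E_i$. Changing variables gives
$$k\,\pi(\mathbb R^d)\ \ge\ \lambda_i\,\frac{\alpha^2}{49}\,e^{\alpha(d-1)/8}\,\pi(E_i).$$
Divide by $\lambda_i$ and sum, using $\sum_{i\ge1}1/\lambda_i=8/\alpha$. The result is $e^{\alpha(d-1)/8}\le392k/\alpha^3$. So either $\alpha\le1/d$ or $\alpha\le8\ln(392kd^3)/(d-1)$. □

The near-tie can be moved to a Voronoi vertex.

**Lemma 4.5.** *Under the same assumptions, suppose that all Voronoi cells of $M$ are bounded. Then some Voronoi vertex $v$ has $r_k(v)-r_1(v)\le(C\ln k/d)\,r_k(v)$.*

*Proof.* The set $M$ is infinite, and its cells are polytopes. We may assume that $\ln k/d$ is smaller than a suitable constant, since otherwise the claim is trivial. Theorem 4.4, applied with $2k$, gives a query $q$ with $r_{2k}(q)^2\le(1+\alpha)r_1(q)^2$, where $\alpha=O(\ln k/d)$.

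Let $m_1,\dots,m_{2k}$ be the nearest points to $q$, in order. The function
$$F(v)=\sum_{i=1}^{2k}\big(\|v-m_i\|^2-\|v-m_1\|^2\big)-2k\alpha\|v-m_1\|^2$$
is concave, and $F(q)\le0$. So $F(v)\le0$ at some vertex $v$ of the cell of $m_1$. There every summand is nonnegative, so at least $k$ of them are at most $2\alpha r_1(v)^2$. Hence $r_k(v)\le(1+\alpha)r_1(v)$. □

### 4.4 Consequences for Interpolation and Protection

**Corollary 4.6.** *Fix $A>1$, and let $d\to\infty$ with $d+2\le k\le Ad$. Over all locally finite sets with at least $k$ points,*
$$\sup_M\mathrm{gap}_k(M)=d^{-1+o(1)},\qquad\sup_M\gamma_k(M)=\frac{k-d-1}{k}\,d^{-1+o(1)} .$$
*The set $M_d$ attains both rates. It also has $\gamma'_k(M_d)\ge d^{-1-o(1)}/k$.*

*Proof.* Since $\mathrm{gap}_k\ge\mathrm{gap}_{d+2}$, Theorems 4.3 and 4.4 give the first formula. The bound on $\gamma_k'$ follows from $\bar R_k'\ge(r_k-r_1)/k$.

For the upper bound on $\gamma_k$, we may assume that all cells are bounded. At the vertex given by Lemma 4.5, $r_1=\dots=r_{d+1}$. So at most $k-d-1$ terms of $\bar R_k$ are nonzero, and each is at most $r_k-r_1$.

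For the lower bound, take $M_d$ and put $\alpha=K^{-50}/d$. If $r_k\le2r_{d+2}$, each of the last $k-d-1$ terms is at least $\alpha r_k/2$. Otherwise the last term alone exceeds $r_k/2$. This is at least $(k-d-1)\alpha r_k/2$, because $k\alpha\le1$ for large $d$. □

**Corollary 4.7.** *For all large $d$, the Delaunay complex of $M_d$ is a triangulation of $\mathbb R^d$ with relative protection at least $d^{-1-O(1/\log\log d)}$. Every Delaunay triangulation of $\mathbb R^d$ with a locally finite vertex set has relative protection $O(\log d/d)$.*

*Proof.* By Lemma 4.1(i) with $a=1$ and $\tau=0$, the polar of $U_0$ is bounded. So the origin is interior to the convex hull of $U_0$. The convex hull of $M_d$ therefore projects onto $\mathbb R^D$. It also contains the axis, so it is all of $\mathbb R^d$, and the Delaunay cells tile $\mathbb R^d$.

By Theorem 4.3, each Voronoi vertex has exactly $d+1$ nearest points. So the cells are simplices, and their relative protection is at least $\mathrm{gap}_{d+2}(M_d)$.

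The vertex set of any triangulation of $\mathbb R^d$ has convex hull $\mathbb R^d$, and hence bounded Voronoi cells. The upper bound is Lemma 4.5 with $k=d+2$. □

## 5 Discussion

**The limit of the continuity assumption.** At the default $k=d+3$, the best possible $\gamma_k$ is $d^{-2+o(1)}$. Taking $k=2d$ raises it to $d^{-1+o(1)}$. By Theorem 4.4, no polynomial $k$ and no placement of the model points can raise $\gamma_k$ or $\gamma_k'$ above $O(\log d/d)$.

**The two averages.** Our bounds match in the exponent for the gap, for $\gamma_k$ and for relative protection. They do not match for $\gamma'_k$, the version used in the appendix of Han et al. At $k=d+3$ we only place its optimum between $d^{-2-o(1)}$ and $O(\log d/d)$.

**Uniform density.** The set $M_d$ is an extremal example for very large $d$. It does not provide a rule for choosing model points from given data. Its unbounded spacing is used in an essential way, since each cluster must be much larger than the one before it. For lattices, periodic sets and nets our upper bound still applies, but we do not improve on the $d^{-2}$ protection of $\tilde A_d$.

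## A Proofs for Near-Ties

When a group $G$ of height $h$ is fixed, we use the abbreviations of Section 3.1. We also write $\zeta=\zeta_G$ and $\nu=\mu_{h-1}$. Thus $\mu=\nu^4$ and $\nu\ge\max\{16,\,8(1+\ln n)\}$.

Replacing $(a,b,\xi,\theta,G^+,G^-)$ by $(b,a,-\xi,1/\theta,G^-,G^+)$ throughout gives a system of the same form, with the A and B constraints exchanged. We call this *the symmetry*.

**Lemma A.1.** *Let $\Delta\ge0$. Let $f:\{0,\dots,|G|\}\to\mathbb R$ have $f(0)=0$ and increments $f_j=f(j)-f(j-1)$, with $f_j-f_{j+1}>4\Delta$ for $1\le j<|G|$. Suppose that $x(S)\le f(|S|)+\Delta$ for all $S\subseteq G$. Call a nonempty set $S$ tight if $x(S)\ge f(|S|)-\Delta$.*

*Then the tight sets form a chain. If $S$ is tight and $|S|=j$, then $x_c\ge f_j-2\Delta$ for $c\in S$, and $x_c\le f_{j+1}+2\Delta$ for $c\in G\setminus S$.*

*Proof.* Suppose that $S,S'$ are tight and incomparable, with sizes $j,j'$. Let $i=|S\cap S'|$, so $i<\min(j,j')$. Since $x(S)+x(S')=x(S\cap S')+x(S\cup S')$,
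$$4\Delta\ \ge\ f(j)+f(j')-f(i)-f(j+j'-i)\ =\ \sum_{l=1}^{j-i}(f_{i+l}-f_{j'+l})\ >\ 4\Delta,$$
a contradiction. The other claims follow by comparing $S$ with $S\setminus\{c\}$ or $S\cup\{c\}$. □

We apply this to $f(j)=\mu^2\hat a\,j^{1-\varepsilon}+\mu^{-2}\hat\tau\,j^\varepsilon$, with $\hat a,\hat\tau\ge0$. Both powers have second derivative at most $-\varepsilon(1-\varepsilon)/n^2$ on $(0,n]$. Also $f_j\ge f'(j)\ge f_{j+1}$, and $(1-\varepsilon)j^{-\varepsilon}\ge1-\varepsilon(1+\ln n)\ge1-\nu/\mu^2$ for $1\le j\le n$. Hence
$$f_j-f_{j+1}\ge\frac{4(\hat a+\hat\tau)}{\mu^4n^2},\qquad f_j\ge(\mu^2-\nu)\hat a.\tag{9}$$
So the hypothesis on the increments holds whenever $0<\Delta\le K^{-2}(\hat a+\hat\tau)$.

### Proof of Lemma 4.1

By the symmetry, take $U=U_0$. For an index or group of height $h$ and scale $\theta$, put $\hat\tau=\tau\theta\eta_h^2$. Then $K^{-15}\tau\le\hat\tau\le\tau$. Multiplying each assumed inequality by its $\kappa$ gives
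$$-y_c\le(1-\mu^{-4})\hat a+\omega_c\hat\tau,\qquad x(S)\le\mu^2\hat a|S|^{1-\varepsilon}+\mu^{-2}\hat\tau|S|^\varepsilon.\tag{10}$$
Here $\omega_c=\|y_c\|^2/(\eta_h^2(1-\mu^{-4}))$, which lies in $[1,5]$ by (2).

At the supervisors $G^+$ and $G^-$, the values of $\hat a$ are $\mu\hat a$ and $\hat a/\mu$. Their values of $\hat\tau$ are at most $\mu(\eta_{h-1}/\eta_h)^2\hat\tau=\hat\tau/\mu^2$.

*(i)* We prove by induction on the height that
$$|y_c|\le\mu^3\hat a+5\hat\tau.\tag{11}$$
This is trivial at height $0$. For a group $G$, the induction hypothesis gives $|\zeta|\le\nu^3(\mu^2+1)\hat a+\hat\tau/2$. Then (10) with $S=\{c\}$ gives
$$y_c\le3\nu^3\mu^2\hat a+\hat\tau\le\mu^3\hat a+\hat\tau .$$
The lower bound on $y_c$ is in (10). This proves (11).

It follows that $|x_c|$ and $|y_c|$ are at most $2\mu^3\hat a+6\hat\tau\le K(a+\tau)$. Both claims follow, since $|S|\le K$, $\kappa\ge1/K$ and $\eta_h\ge K^{-7}$.

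*(ii)* Put $\Delta=K^{-17}(a+\tau)$. For every group, $\Delta\le K^{-2}(\hat a+\hat\tau)$. Call an inequality in (10) *tight* if its slack is at most $\Delta$. Since $\kappa\le K$, it suffices to show that each group $G$ has at most $|G|$ tight inequalities.

By Lemma A.1 and (9), the tight sets form a chain, and every element of a tight set satisfies
$$x_c\ge(\mu^2-\nu)\hat a-2\Delta.\tag{12}$$
Apply the first inequality of (10) to the supervisors, or use $y=0$ if they have height $0$. Since $\nu^{-4}=1/\mu$, this gives
$$\zeta\ge-(\mu^2-\mu+1)\hat a-\hat\tau/2 .$$
So if the first inequality of (10) is tight for $c\in G$, then
$$x_c=y_c-\zeta\le(\mu^2-\mu+1)\hat a-\hat\tau/2+\Delta.\tag{13}$$

No index satisfies both (12) and (13), since that would give $3\Delta\ge(\mu-\nu-1)\hat a+\hat\tau/2$. A chain of $p$ nonempty sets covers at least $p$ indices. So at most $|G|$ inequalities of $G$ are tight. □

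### Proof of Lemma 4.2

For an index $c$ of scale $\theta$, put $a_c=a/\theta$ and $b_c=\theta b$. Let $\Delta=K^{-3}\min(a,b)$, so that $\Delta\le K^{-2}\min(a_c,b_c)$ for every $c$. All constraints (A1)–(B2) have slack at least $-\Delta$. Call one *tight* if its slack is at most $\Delta$. It suffices to count tight constraints.

The constraints hold exactly with $2a,2b$ in place of $a,b$. So (11) with $\tau=0$, together with the symmetry, gives for every index $c$ of height $h$
$$|y_c|\le2\mu_h^3\min(a_c,b_c).\tag{14}$$

Call an index $c$ *critical* if
$$|y_c+a_c-b_c|\le\tfrac14\min(a_c,b_c).$$
The symmetry preserves this condition. Let $\chi(c)$ be its indicator. We will prove that every group satisfies
$$\#\{\text{tight constraints of }G\}+\sum_{c\in G}\chi(c)\ \le\ |G|+\chi(G^+)+\chi(G^-).\tag{15}$$

To deduce the lemma, sum (15) over all groups. Each index of positive height lies in one group and supervises at most one. So the number of tight constraints is at most $D$ plus the number of critical indices of height $0$. An index of height $0$ and scale $\theta$ is critical exactly when $a/b\in\theta^2[\frac45,\frac54]$. For these indices the numbers $\theta^2$ are distinct powers of four. So at most one is critical, and none is unless $a/b\in\mathcal E$.

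It remains to prove (15). Call (A2) and (B1) the *upper* constraints of $G$, and call (B2) and (A1) its *lower* constraints. Put $H=(1-\mu^{-4})\hat b$.

*Step 1: separating the two sides.* We show that every index occurring in a tight upper constraint has $y_c>0$. This is clear for (B1). For (A2), Lemma A.1 with $\hat\tau=0$ gives (12). The constraints (A1) of the supervisors, or $y=0$ at height $0$, give $\zeta\ge-(\mu^2-\mu+1)\hat a-2\mu\Delta$. So
$$y_c\ge(\mu-\nu-1)\hat a-2(\mu+1)\Delta>0 .$$
By the symmetry, indices in tight lower constraints have $y_c<0$.

It therefore suffices to prove the following, for any $G'\subseteq G$ containing all indices of tight upper constraints:
$$\#\{\text{tight upper constraints}\}+\sum_{c\in G'}\chi(c)\ \le\ |G'|+\chi(G^+).\tag{16}$$
Indeed, (15) is the sum of (16) for $\{c\in G:y_c\ge0\}$ and its symmetric version for $\{c\in G:y_c<0\}$.

*Step 2: marked indices.* Call $c\in G$ *marked* if it is critical or its constraint (B1) is tight. In either case
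$$y_c\ge H-2\hat a.\tag{17}$$
The two cases exclude each other. If both held, then $\hat a-\mu^{-4}\hat b\le\hat a/4+\Delta$, so $\hat a\le2\mu^{-4}\hat b$. Then (14) would give $y_c\le4\hat b/\mu$, which contradicts $y_c\ge H-\Delta$.

So the left side of (16) equals the number of marked indices in $G'$ plus the number of tight constraints (A2). If no constraint (A2) is tight, (16) follows.

*Step 3: the excess is at most one.* Otherwise the tight sets of (A2) form a chain $S_1\subsetneq\dots\subsetneq S_p\subseteq G'$. Put $j=|S_1|$ and $P=\mu^2\hat a\,j^{-\varepsilon}$, so that
$$(\mu^2-\nu)\hat a\le P\le\mu^2\hat a .$$
The average of $y_c$ over $S_1$ is within $\Delta$ of $P+\zeta$. By (B1), it is at most $H+\Delta$. Hence $P+\zeta\le H+2\Delta$.

For $c\in G\setminus S_1$, use Lemma A.1 with $f_{j+1}\le f'(j)=(1-\varepsilon)P$. Since $\varepsilon P\ge4\hat a$,
$$y_c\le(1-\varepsilon)P+\zeta+2\Delta\le H-4\hat a+4\Delta<H-2\hat a .$$
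By (17), all marked indices lie in $S_1$. Since $p\le|G'|-j+1$, the left side of (16) is at most $|G'|+1$. It is at most $|G'|$ unless every index of $S_1$ is marked.

*Step 4: an excess makes $G^+$ critical.* Suppose that every index of $S_1$ is marked. Averaging (17) over $S_1$ and using Step 3 gives $|P+\zeta-H|\le3\hat a$. By (14) and (17), $\hat b/2\le H\le3\mu^3\hat a$, so $\mu^{-4}\hat b\le\hat a$.

Use the subscripts $\pm$ for the supervisors. Then $a_+=\mu\hat a$, $b_+=\hat b/\mu$ and $a_-=\hat a/\mu$. By (14), $|\mu y_-|\le2\nu^3\hat a$. We have the identity
$$\mu(y_++a_+-b_+)=(P+\zeta-H)+(\mu^2\hat a-P)-\mu y_--\mu^{-4}\hat b .$$
Its right side has absolute value at most $(3+\nu+2\nu^3+1)\hat a\le3\nu^3\hat a$. Therefore
$$|y_++a_+-b_+|\le3\nu^{-5}a_+\le a_+/4 .$$
This and (14) give $\frac34a_+\le b_++|y_+|\le3\nu^3b_+$. So also
$$|y_++a_+-b_+|\le12\nu^{-2}b_+\le b_+/4 .$$
Thus $G^+$ is critical, which proves (16) and the lemma. □
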